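# Parity Obstructions to Flow Exchange Lie at Cut Nodes with an $M(K_4)$ Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura's proof of the induction of M-convex functions through networks uses one operation, the crossover, that changes the sum of the two flows being exchanged. We ask when a congruence forces such a change. The obstruction is a finite group attached to a matroid, a partition of its ground set and prescribed class sums. We show that, after passing to the smallest face of the base polytope containing the solutions, this group is a direct sum of local groups, one for each component of the matroid. A component contributes only if it has an $M(K_4)$ minor and is a cut node with at least three branches. Consequently, the differences of the common bases of two matroids on $n$ elements generate a saturated lattice if their polytope has dimension at least $n-2$, or if neither matroid has an $M(K_4)$ minor.

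**Keywords:** matroid intersection, base polyhedron, network induction, lattice, excluded minor.

## 1 Introduction

Murota [10] proved that an M-convex function $f^+$ on the entrance set $V^+$ of a network induces an M-convex function on the exit set $V^-$, provided the value $-\infty$ does not occur. Let $B^+=\mathrm{dom}\,f^+$. Let $\Phi(x)$ be the set of integral flows that obey the capacities and whose boundary lies in $B^+$ on $V^+$, equals $x$ on $V^-$, and vanishes elsewhere.

Shioura [12] gave an algorithmic proof. In its simplest case, his algorithm receives $\varphi\in\Phi(x+\chi_u-\chi_v)$ and $\tilde\varphi\in\Phi(x-\chi_u+\chi_v)$, and returns $\varphi',\tilde\varphi'\in\Phi(x)$. Two of its three operations preserve the sum of the two flows. The third, *crossover*, does not, and may leave a nonzero *defect* $\varphi+\tilde\varphi-\varphi'-\tilde\varphi'$.

For a nonempty set $S$ of integer vectors, let $L(S)$ be the lattice generated by the differences of its members, and let $\bar L(S)$ be the set of integer vectors in the linear span of $L(S)$. Put
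$$\Gamma(S)=\bar L(S)/L(S).$$
The lattice $L(S)$ is *saturated* if $\Gamma(S)=0$. The defect determines an element of $\Gamma(\Phi(x))$ that does not depend on the output. If this element is nonzero, a congruence shows that no exchange preserves the sum. The question of this paper is where in a network such an obstruction can arise.

We work in the following model, to which networks are reduced in Section 2.3. A *system* $\Sigma$ consists of a matroid $M$ on $E$ with rank function $r$, a partition of $E$ into *classes* $E_v$ $(v\in V)$, and a vector $x\in\mathbf Z^V$. Bases are identified with their characteristic vectors, and $B(M)$ is their convex hull. The *profile* of $y\in\mathbf R^E$ is $\pi y=(y(E_v))_{v\in V}$. Let $S=S(\Sigma)$ be the set of bases with profile $x$, assumed nonempty. Put $P=\mathrm{conv}\,S$ and $\Gamma(\Sigma)=\Gamma(S)$.

The system is *interior* if $P$ meets the relative interior of $B(M)$. Every system becomes interior, with the same $S$, when $B(M)$ is replaced by its smallest face containing $P$.

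The *graph* $H$ of the system has a node for each connected component of $M$ and a node for each class. Each element of $E$ is an edge joining its component to its class. The *branches* at a component $K$ are the connected components of $H-K$ adjacent to $K$. They divide the edges of $K$ into *parts*. If $X$ is the part leading to the branch $\beta$, every base $y$ satisfies
$$y(X)=\sum_{v\in\beta}y(E_v)-\sum_{K'\in\beta}r(K'). \tag{1}$$
Thus $y(X)$ is constant on $S$. The matroid $M|K$, its parts and these constants form the *local system* $\Sigma_K$.

**Example.** Let $M=M(K_4)$, let the classes be the perfect matchings $\{a,a'\},\{b,b'\},\{c,c'\}$, where $abc$ is a triangle, and let $x=(1,1,1)$. Then $S$ consists of the four stars, which read $000,110,101,011$ on $a,b,c$. Hence $\Gamma=\mathbf Z_2$. The trees $\{a,a',c\}$ and $\{b,b',c'\}$ use three edges of the triangle in total, so their sum is not a sum of two stars. Here $H$ has one component node, with three branches.

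Our results say that both features of this example are necessary.

**Theorem 1.1** *For an interior system, restriction to the components of $M$ induces an isomorphism*
$$\Gamma(\Sigma)\cong\bigoplus_K\Gamma(\Sigma_K).$$
*Moreover, $\Gamma(\Sigma_K)=0$ if $K$ has at most two branches.*

**Theorem 1.2** *If the matroid of a system $\Sigma$ has no $M(K_4)$ minor, then $\Gamma(\Sigma)=0$.*

**Corollary 1.3** *Let $S\ne\emptyset$ be the set of common bases of two matroids on $n$ elements. Then $L(S)$ is saturated if (a) $\dim\mathrm{conv}\,S\ge n-2$, or (b) neither matroid has an $M(K_4)$ minor.*

*In case (b), given labels in any abelian group, one can find a common base of nonzero total label, or decide that none exists, in polynomial time with independence and group oracles.*

The example has dimension $n-3$, so (a) is sharp.

Say that $B^+$ *contains* $M(K_4)$ if, for some $t\in\mathbf Z^{V^+}$ and some six-element set $T$, the sets $X\subseteq T$ with $t+\chi_X\in B^+$ are the bases of a copy of $M(K_4)$. The *components* of $B^+$ are the minimal nonempty sets $K\subseteq V^+$ for which $t(K)$ is constant over $t\in B^+$.

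**Corollary 1.4** *(a) $L(\Phi(x))$ is saturated for every network and every $x$ with $\Phi(x)\neq\emptyset$ if and only if $B^+$ does not contain $M(K_4)$.*

*(b) For each component of $B^+$, add to the network a hub adjacent to its vertices. Suppose that some real flow with exit boundary $x\in\mathbf Z^{V^-}$ lies strictly between the capacities and has entrance boundary in the relative interior of $\mathrm{conv}\,B^+$. If no hub has three or more branches, then $L(\Phi(x))$ is saturated.*

The model for these statements is Lovász's theorem [9] on the matching lattice, where the obstruction lies at Petersen bricks. For matroid intersection, saturation follows from Davies and McDiarmid [3] when both matroids are strongly base orderable. Such matroids have no $M(K_4)$ minor, and the example above is the classical obstruction to extending their theorem. Rieder [11] studied the lattice for a matroid with two classes.

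Abdi, Cornuéjols, Liu and Silina [1] found integral bases for certain faces of the polytope of strongly connected orientations, by an induction on facets that is related to ours. Guenin and Hwang [6] obtained dyadic packings of dijoins. Hörsch, Imolay, Mizutani, Oki and Schwarcz [7] proved that finding a nonzero common base is polynomial for groups without elements of order two and hard for the others. Corollary 1.3 shows that this hardness needs $M(K_4)$. Loewy's theorem [8] on matrices with equal principal minors suggested looking for the obstruction at cuts, but we use no representability.

We do not determine the nonzero local groups. Nor do we claim that $\Gamma=0$ guarantees a sum-preserving exchange.

Section 2 derives the results from a key theorem. Section 3 studies exchanges that need no crossover, and Section 4 uses them to prove the key theorem.

## 2 The Proofs of the Main Theorems

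We use three standard facts.

**(F1)** [4, 5] $P=\{y\in B(M)\mid\pi y=x\}$. The affine hull of $B(M)$ is given by $y(K)=r(K)$ for the components $K$, and within it $B(M)$ is given by the inequalities $y(X)\le r(X)$. Every face of $B(M)$ is the base polytope of a direct sum of minors of $M$.

**(F2)** [5, 10, 12] The profiles of bases are the integer vectors $t$ with $t(V)=r(E)$ and $t(U)\le r(\bigcup_{v\in U}E_v)$ for all $U\subseteq V$. If $t,t'$ are profiles and $t(u)>t'(u)$, there is $v$ with $t(v)<t'(v)$ such that $t-\chi_u+\chi_v$ and $t'+\chi_u-\chi_v$ are profiles. For singleton classes this is the symmetric exchange of bases.

**(F3)** [2] For bases $z,w$ there is a bijection $\mu:z\setminus w\to w\setminus z$ such that each $z-e+\mu(e)$ is a base.

For a base $z$, let $G_z$ be the digraph on $V$ with an arc from the class of $e$ to the class of $f$ whenever $e\in z$, $f\notin z$ and $z-e+f$ is a base. Loops count as directed cycles.

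Let $S_b$ be the set of bases with profile $x+b$, and put $S_{uv}=S_{\chi_u-\chi_v}$.

In an interior system, (F1) shows that $\bar L(S)$ is generated by the alternating $\pm1$ vectors of the cycles of $H$. In particular, $\dim P$ is the cycle rank of $H$. Also, $S_{uv}\ne\emptyset$ exactly when $u$ and $v$ are connected in $H$. Indeed, a $u$–$v$ path gives a point of $B(M)$ with profile $x+\varepsilon(\chi_u-\chi_v)$, and the inequalities in (F2) are integral.

An *invariant* is an affine function $\ell(y)=\ell_0+\sum_e\ell_e\,y(e)$ on $\mathbf Z^E$, with values in an abelian group $\mathsf A$, that vanishes on $S$. It is *trivial* if its linear part vanishes on $\bar L(S)$. Since $\bar L(S)$ is a direct summand of $\mathbf Z^E$, the invariants modulo the trivial ones form $\mathrm{Hom}(\Gamma,\mathsf A)$. A *parity* is an invariant with $\mathsf A=\mathbf Z_2$. To *adjust* $\ell$ is to add a trivial invariant of the form $\sum_v\lambda_v(y(E_v)-x(v))$.

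We say that $\ell$ *distinguishes* $u$ and $v$ if $\ell(z)+\ell(w)\neq0$ for some $z\in S_{uv}$ and $w\in S_{vu}$. Adjusting does not affect this. Two classes are *tied* if they are connected in $H$ and in $H-K$ for every component $K$. This is an equivalence relation, and classes on a common cycle are tied.

The key result is the following.

**Theorem 2.1** *In an interior system, no parity distinguishes two tied classes.*

It is proved in Section 4. The next two lemmas are proved in Section 3.

**Lemma 2.2** *Let $\ell$ be an invariant and $u\in W\subseteq V$. Suppose that, for each $v\in W$, the set $S_{vu}$ is nonempty and $\ell$ is constant on it. Then $\ell$ can be adjusted to an invariant of the system in which the classes of $W$ are merged into one.*

In particular, in an interior system, not being distinguished is transitive within a connected component of $H$.

**Lemma 2.3** *In any system: (a) an invariant that distinguishes no pair is trivial; (b) $2\Gamma=0$; (c) $\Gamma=0$ if $|V|\le2$.*

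Part (a) says that the defects generate $\Gamma$. Part (b) serves only to reduce our problem to parities.

### 2.1 The Decomposition

**Lemma 2.4** *A parity of an interior system can be adjusted so that, for every component $K$, the sum $\sum_{e\in K}\ell_e\,y(e)$ is constant on $S(\Sigma_K)$.*

*Proof.* While two distinct classes are tied, merge them by Theorem 2.1 and Lemma 2.2. The system stays interior, and the local systems do not change. At the end, all edges of a part lead to one class, since any two of them lie on a cycle. Hence every class is a union of parts, and the final solution set is the product of the sets $S(\Sigma_K)$. The claim follows because $\ell$ vanishes on this product. ∎

This proof uses Theorem 2.1 only for the given system and for systems obtained from it by merging.

*Proof of Theorem 1.1.* The last assertion is Lemma 2.3(c). By Lemma 2.3(b), it remains to show that $(\ell_K)_K\mapsto\sum_K\ell_K$ is bijective on parities modulo trivial ones. It is surjective by Lemma 2.4.

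For injectivity, let each $\ell_K$ be a parity of $\Sigma_K$, and let their sum be trivial. Call a part *mixed* if both coefficients $0$ and $1$ occur on it. We must show that no part is mixed.

No component $K$ has exactly one mixed part. Otherwise let $R$ be the set of elements of that part with coefficient $1$. Since $\Sigma_K$ is interior, $y(R)$ is nonconstant on $S(\Sigma_K)$. By (F2), with $R$ split off as a class, it takes two consecutive values. Then $\ell_K$ is not an invariant.

Now choose a mixed part, say of $K$, whose branch $\beta$ is smallest. Two of its edges with different coefficients lie on a cycle of $H$. The coefficients on this cycle sum to zero, so the two edges at another component $K'\in\beta$ on the cycle also have different coefficients. Thus the part of $K'$ leading towards $K$ is mixed. So $K'$ has a second mixed part, whose branch is strictly contained in $\beta$. This is a contradiction. ∎

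### 2.2 The Excluded Minor

*Proof of Theorem 1.2.* Take a counterexample with $|E|$ minimum, make it interior, and discard empty classes. By Theorem 1.1, $M$ is connected. Let $\lambda$ be the linear part of a nontrivial parity.

Every proper face of $P$ is the polytope of an interior system with a disconnected matroid. By Theorem 1.1 and minimality its lattice is saturated. Hence
$$\lambda(\zeta)=0\quad\text{for every integer vector $\zeta$ parallel to a proper face of }P. \tag{2}$$

*Step 1: the classes are pairs.* The lattice $\bar L(S)$ is generated by the vectors $\chi_e-\chi_f$ with $e,f$ in one class. Let $y(X)\le r(X)$ define a facet of $P$. Then $\zeta\mapsto\zeta(X)$ maps $\bar L(S)$ onto $\mathbf Z$, and $\lambda$ vanishes on its kernel by (2). Therefore $\lambda(\zeta)\equiv\zeta(X)\pmod 2$.

Since $P$ is bounded, any two elements of a class are separated by some such $X$, and hence by all of them. No class is a singleton, since all coordinates of a relative interior point are fractional. So there are $n$ classes $\{e,e'\}$, with $x=\mathbf 1$ and $\lambda(\chi_e-\chi_{e'})=1$. Every facet comes from a transversal $X$ of these pairs. Clearly $n\ge2$.

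*Step 2: the center is interior.* Let $y\in S$. The digraph $G_y$ is strongly connected, since a proper nonempty set of classes with no entering arc would give a rank inequality tight on all of $P$. It is not bipartite. Otherwise the elements of $y$ on one side, together with the elements outside $y$ on the other side, would form a separator of $M$. So $G_y$ has an odd directed cycle.

Let $\zeta$ be the vector that switches $y$ on each pair of this cycle. Then $\lambda(\zeta)=1$, and $y+\varepsilon\zeta\in P$ for small $\varepsilon>0$. By (2) this point is in the relative interior of $P$. Hence the cycle contains all classes, $n$ is odd, and $\zeta=\mathbf 1-2y$.

As this holds for every $y\in S$, the point $\frac12\mathbf 1$ satisfies every facet inequality strictly. It is therefore in the relative interior of $B(M)$, and
$$2r(Z)-|Z|\ge1\qquad(\emptyset\ne Z\subsetneq E). \tag{3}$$
Let $\mathcal F$ be the family of sets attaining equality. Its members have odd size. By submodularity, if two members intersect and do not cover $E$, their intersection and union are members.

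*Step 3: any two elements $e,f$ of different pairs lie in a transversal in $\mathcal F$.* Put $q=\frac12(\mathbf 1+\chi_e-\chi_{e'}+\chi_f-\chi_{f'})$. If $q\in P$, then $q$ lies in a proper face. For a vertex $y$ of that face we have $\lambda(2q-2y)=1$, contrary to (2). So some transversal $X$ has $q(X)>r(X)\ge(n+1)/2$. This forces $e,f\in X$ and $r(X)=(n+1)/2$.

*Step 4: $M=M(K_4)$.* Let $T\in\mathcal F$ be minimal subject to being a partial transversal with at least two elements. Then $|T|\ge3$, and every transversal in $\mathcal F$ contains $T$ or meets it in at most one element. Write $T'=\{e'\mid e\in T\}$.

For $e\in T$, apply Step 3 to $e$ and an element of $T'-e'$. This gives a transversal $X_e\in\mathcal F$ with $X_e\cap T=\{e\}$.

Take distinct $e,f,g\in T$. Both $X_e$ and $X_f$ contain $g'$ and omit $g$, so $X_e\cup X_f\in\mathcal F$. This set meets $T$ in exactly two elements, so $X_e\cup X_f\cup T=E$. Thus any two of $X_e,X_f,X_g$ are complementary outside $T\cup T'$. This is possible only if $E=T\cup T'$. Then $X_e=T'-e'+e$.

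If $n>3$, then $X_e\cap X_f\cap X_g$ is a member of $\mathcal F$ of even size $n-3$. Hence $n=3$. By (3), $M$ is simple of rank three and has no four-point line. The lines $T,X_e,X_f,X_g$ cover every two elements from different classes, so there is no other three-point line. Thus $M=M(K_4)$, a contradiction. ∎

### 2.3 Common Bases and Networks

*Proof of Corollary 1.3.* Take $M=M_1\oplus M_2^*$, let each class consist of the two copies of an element, and put $x=\mathbf 1$. Since $M(K_4)$ is connected and self-dual, (b) follows from Theorem 1.2.

For (a), make the system interior and suppress the class nodes of $H$. This leaves a loopless graph with $n$ edges and cycle rank $\dim P$. A node with three or more branches lies in a connected component with at least four nodes, which forces $\dim P\le n-3$. So Theorem 1.1 applies.

For the algorithm, find a common base. If its label is zero, then by (b) a nonzero common base exists exactly when the labeling does not vanish on $\bar L(S)$. The affine hull of $P$ can be found by polynomially many weighted matroid intersections. Since $\bar L(S)$ is the cycle lattice of a graph, reduced echelon form gives a basis of it with entries $0,\pm1$, on which we test the labeling. The same test works for minors and for any one forbidden label. Hence a base can be found by deleting or contracting one element at a time. ∎

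*Proof of Corollary 1.4.* Let $\mathcal B$ be the product of $-B^+$ and the sets $\{(t,-t)\mid t\in\mathbf Z,\ \underline c(a)\le t\le\overline c(a)\}$, one for each arc $a$. Assign each coordinate to its vertex. Then $\Phi(x)$ is identified with the set of points of the integral base set $\mathcal B$ whose profile is $x$ on $V^-$ and $0$ elsewhere.

Let $P$ be the corresponding slice of $\mathrm{conv}\,\mathcal B$. Choose $y^*$ in its relative interior so that every coordinate that varies on $P$ is fractional. The intersection of $\mathrm{conv}\,\mathcal B$ with $[\lfloor y^*\rfloor,\lceil y^*\rceil]$ is a translated matroid base polytope [5]. This gives a system with the same $\bar L$ as $\Phi(x)$ and with a lattice $L$ contained in $L(\Phi(x))$. It suffices to prove saturation for this system.

If $B^+$ does not contain $M(K_4)$, Theorem 1.2 applies. If it does, give each entrance a single arc. Use the capacities to confine the boundary to the vectors $t+\chi_X$ with $X\subseteq T$, and group the six free arcs at three exits as in the example. This proves (a).

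In (b), the system is interior. Its graph is obtained from the network with hubs by subdividing the arcs and deleting the bridges. No component node has three or more branches, so Theorem 1.1 applies. ∎

## 3 Exchanges without Crossover

A *box* is a set of $0/1$ vectors obtained by fixing some coordinates, and $[z,w]$ is the smallest box containing $z$ and $w$. The bases in a box are the bases of a minor. So restricting to a box that meets $S$ gives a system, and invariants restrict to invariants.

The proof of the next lemma is Shioura's algorithm in a situation where it cannot loop.

**Lemma 3.1** *Let $z,w$ be bases such that $z$ is the only base in $[z,w]$ with profile $\pi z$. For every $u$ with $z(E_u)>w(E_u)$ there are $v$ with $z(E_v)<w(E_v)$ and bases $z',w'$ such that*
$$z'+w'=z+w,\qquad\pi z'=\pi z-\chi_u+\chi_v.$$

*Proof.* Restrict to $[z,w]$, so that $z+w=\mathbf 1$. The digraph $G_z$ is acyclic. Indeed, a directed cycle gives another point of $B(M)$ with profile $\pi z$, and hence another such base by (F1).

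Put $z_0=z$ and $u_0=u$. Suppose that $z_k$ and $\mathbf 1-z_k$ are bases, that $\pi z_k=\pi z-\chi_u+\chi_{u_k}$, and that $u_0,\dots,u_k$ increase strictly in a topological order of $G_z$. Stop if $z(E_{u_k})<w(E_{u_k})$.

Otherwise choose $e_k\in z\cap E_{u_k}$. It belongs to $z_k$, since the elements removed so far lie in other classes. Symmetric exchange gives a base $z_{k+1}=z_k-e_k+f_k$ whose complement is a base. Let $u_{k+1}$ be the class of $f_k$.

Apply (F3) to $z$ and $z_{k+1}$. By acyclicity, the resulting arcs form a directed path from $u$ to $u_{k+1}$. One of them leaves $u_k$, because $e_k\in z\setminus z_{k+1}$. Thus $u_{k+1}$ comes after $u_k$, and the process must stop. ∎

The hypothesis holds whenever $z$ is nearest to $w$, in Hamming distance, among the bases with its profile. Applying this to $S_{uv}$ and $S_{vu}$, we obtain for every invariant
$$\ell(S_{uv})=-\ell(S_{vu})\quad\text{within every box that meets both sets.} \tag{4}$$

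*Proof of Lemma 2.2.* Adjust $\ell$ to vanish on $S_{vu}$ for all $v\in W$. Let $a,c\in W$ be distinct, with $c\neq u$, and let $z\in S_{ac}$. Take $w\in S_{cu}$ nearest to $z$. Lemma 3.1 writes $z+w$ as the sum of a member of $S$ and a member of $S_{au}$. So $\ell(z)=0$.

Now let $z\in S_b$, where $b\neq0$ is supported on $W$, and take $y\in S$ nearest to $z$. Lemma 3.1 gives $y+z=y'+z'$, where $y'\in S_{ac}$ for some $a,c\in W$ and the profile of $z'$ is closer to $x$. By induction on $\|b\|_1$ we get $\ell(z)=0$. ∎

**Lemma 3.2** *If an invariant $\ell$ distinguishes $u$ and $v$, then after restriction to a suitable box*
$$S_{uv}=\{z,z+d\},\quad S_{vu}=\{w,w+d\},\quad z+w+d=\mathbf 1,\quad\ell(z)\ne\ell(z+d). \tag{5}$$
*Here $z$ and $w$ agree exactly on the support of $d$.*

*Proof.* Choose $z\in S_{uv}$ and $w'\in S_{vu}$ at minimum distance subject to $\ell(z)+\ell(w')\ne0$, and restrict to $[z,w']$. Every other $z'\in S_{uv}$ has $\ell(z')=-\ell(w')$, and every other $w\in S_{vu}$ has $\ell(w)=-\ell(z)$. Such $z'$ and $w$ exist by (4).

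Any such pair has $\ell(z')+\ell(w)\neq0$, so $z'+w=\mathbf 1$ by minimality. Hence both are unique. Put $d=z'-z=w'-w$. ∎

The *state* of a member of $S_{uv}\cup S_{vu}$ is its restriction to $E_u\cup E_v$.

**Lemma 3.3** *Let $\ell$ be a parity, and let $S_{uv}$ and $S_{vu}$ be nonempty, where $u\neq v$. The set $\Lambda(s)$ of values of $\ell$ on the members with state $s$ is the same for all states $s$. In particular, if $\ell$ distinguishes $u$ and $v$, every state occurs with both values.*

*Proof.* We prove $\Lambda(s)=\Lambda(t)$ for states $s$ of $S_{uv}$ and $t$ of $S_{vu}$, by induction on their distance. By symmetry it suffices to show $\Lambda(t)\subseteq\Lambda(s)$. Let $w$ have state $t$, and let $z$ be nearest to $w$ among the members with state $s$.

Split $E_u\cup E_v$ into singleton classes, and choose distinct $e_1,e_2\in E_u\cap(z\setminus w)$. Lemma 3.1 at $e_i$ gives bases with sum $z+w$ and restrictions
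$$s_i=s-e_i+f_i,\qquad t_i=t+e_i-f_i$$
to $E_u\cup E_v$, for some $f_i\in t\setminus s$.

If some $f_i$ lies in $E_v$, these two bases are in $S$, and $\ell(w)=\ell(z)$. Otherwise $s_1$ is a state of $S_{uv}$ and $t_2$ is a state of $S_{vu}$. Both lie in $[s,t]$, and the pairs $(s,t_2)$, $(s_1,t_2)$, $(s_1,t)$ agree at $e_2,e_1,e_1$, respectively. By induction,
$$\Lambda(s)=\Lambda(t_2)=\Lambda(s_1)=\Lambda(t).\qquad∎$$

*Proof of Lemma 2.3.* (a) We may assume that the system is interior and, treating direct summands separately, that $H$ is connected. By Lemma 2.2 with $W=V$, an adjustment of $\ell$ vanishes on all bases. Its coefficients are then constant on each component of $M$, so it is trivial.

(b) Let $\ell$ be an invariant, and suppose that $2\ell$ distinguishes a pair. Take (5) for $2\ell$. Applying (4) to $\ell$ in $[z,w]$ and in $[z+d,w+d]$ gives
$$\ell(z)+\ell(w)=0=\ell(z+d)+\ell(w+d).$$
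Hence $2\ell(z)=2\ell(z+d)$, a contradiction. By (a), $2\ell$ is trivial. Taking $\mathsf A=\Gamma$ gives $2\Gamma=0$.

(c) With two classes, a state is a whole base. By Lemma 3.3 no parity distinguishes them. Now use (a) and (b). ∎

The last lemma says that distinguished classes are separated by a bottleneck of one unit.

**Lemma 3.4** *If a parity distinguishes $u$ and $v$, then $S_{k(\chi_u-\chi_v)}=\emptyset$ for $|k|\ge2$.*

*Proof.* Write $S_k$ for $S_{k(\chi_u-\chi_v)}$. By (F2) and symmetry it suffices to treat $k=2$.

We may assume that every class $c\ne u,v$ is a pair with $x(c)=1$. To achieve this, add a uniform matroid of rank $|E_c|-x(c)$ on copies of the elements of $E_c$, give the copies coefficient $0$, and pair each element with its copy. Among counterexamples of this form choose one with $|E|+|V|$ minimum.

*Step 1: $S_2$ has one member, and its complement lies in $S_{-1}$.* Call $(o,w)\in S_2\times S_{-1}$ *short* if $o+w\ne\mathbf 1$. For a short pair, $[o,w]$ meets $S_1$ and $S_0$ by (F2). By minimality, $\ell$ equals $\ell(w)$ on $S_1\cap[o,w]$. Take $y\in S_0\cap[o,w]$ nearest to $o$. Lemma 3.1 gives $o+y=z_1+z_2$ with $z_i\in S_1\cap[o,w]$. Hence $\ell(o)=0$.

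Let $w'\in S_{-1}$ have $\ell(w')\neq\ell(w)$; it exists by (4). The smallest box containing $o,w',z_i$ gives a counterexample, so it fixes no coordinate. In each coordinate one of $z_1,z_2$ agrees with $o$. Therefore $w'=\mathbf 1-o$.

Since $|S_{-1}|\ge2$, a short pair $(o,w)$ exists. If there were another $o'\in S_2$, then $(o',w')$ would be short. We would get $\ell(o')=0$ and $o'+w=\mathbf 1=o+w'$, contrary to $\ell(w)\neq\ell(w')$. So $S_2=\{o\}$.

*Step 2: a class can be merged with $u$.* The digraph $G_o$ is acyclic. The arcs given by (F3) for $o$ and $w'$ form three $u$–$v$ paths that use all elements. Thus $E_u=\{s_1,s_2,s_3\}\subseteq o$ and $x(u)=1$. In a topological order, $u$ is first and $v$ is last.

By Lemma 3.3 there is a third class. Let $c$ be the class following $u$, with $E_c=\{e,f\}$ and $e\in o$. The fundamental circuit $C$ of $f$ in $o$ lies in $E_u+f$. Also $C\neq\{f\}$, since $f\in w'$.

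Split $E_u\cup E_c$ into singletons. For $s_i\in C$, the profile of the base $o-s_i+f$ exceeds that of $w'$ at $e$ and at the other two $s_j$, and falls short only at $v$. By (F2), any two of these three units can be moved to $v$. Hence $S_{cu}\ne\emptyset$, and for each $j\ne i$ some member of $S$ contains $f$ and $s_j$.

We claim that all elements of $C-f$ have the same coefficient. Otherwise we may number the $s_i$ so that $s_1,s_3\in C$ and $\ell_{s_1}=\ell_{s_2}\ne\ell_{s_3}$. Take $y\in S$ containing $f$ and $s_3$. Since $C$ is a circuit, $s_3$ can be replaced in $y$ by an element of $C\setminus y\subseteq\{s_1,s_2\}$. This changes $\ell$ within $S$, which is impossible.

In every member of $S_{cu}$, the element $f$ can be replaced by an element of $C-f$, giving a member of $S$. By the claim, $\ell$ is constant on $S_{cu}$. Merging $c$ with $u$ by Lemma 2.2 gives a smaller counterexample. ∎

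## 4 The Proof of the Key Theorem

Take a counterexample $(\Sigma,\ell)$ to Theorem 2.1 with $|E|+|V|+\dim B(M)$ minimum. Then $M$ has no loops or coloops. Moreover, $\ell$ distinguishes every pair of distinct tied classes. Otherwise we could merge such a pair by Lemma 2.2 and obtain a smaller counterexample.

### 4.1 Proper Boxes

**Lemma 4.1** *Within a box that fixes at least one coordinate, $\ell$ distinguishes no two classes that are tied in $\Sigma$.*

*Proof.* Suppose that $z\in S_{uv}$ and $w\in S_{vu}$ lie in such a box, where $u,v$ are tied and $\ell(z)+\ell(w)\ne0$. Their midpoint lies in a facet $F$ of $P$. Let $B(M')$ be the smallest face of $B(M)$ containing $F$, and let $\Sigma'$ be the resulting interior system, with graph $H'$. This face contains $z$ and $w$, so $\ell$ distinguishes $u$ and $v$ in $\Sigma'$. By minimality, Theorem 2.1 and Lemma 2.4 hold for $\Sigma'$.

Let $H_0$ be the connected component of $H'$ containing $u$ and $v$, and take a $u$–$v$ path in it. By transitivity, two consecutive classes $a,b$ on the path are distinguished in $\Sigma'$. They are not tied there, so the component node $K$ between them separates them. Let $\beta_1\ni u,a$ and $\beta_2\ni v,b$ be the two branches at $K$ in $H'$, with parts $X_1,X_2$.

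*Step 1: at most two component nodes of $H_0$ are not components of $M$.* For each component $\hat K$ of $M$ that splits in $M'$, add to $H'$ a new node adjacent to the components into which it splits. Contracting the new edges gives $H$, whose cycle rank is $\dim P=\dim F+1$. Hence contracting instead each connected component of $H'$ gives a multigraph with exactly one cycle.

Every new node $\hat K$ lies on this cycle. Otherwise all its edges are bridges, so $y(K')$ is constant on $P$ for each component $K'\subseteq\hat K$ of $M'$. By (F1), the restriction of $P$ to $\hat K$ then lies in a proper face of $B(M|\hat K)$, although $\Sigma$ is interior.

In a multigraph with exactly one cycle, at most two edges join a given node to nodes of the cycle. Applying this to the node $H_0$ proves the assertion.

*Step 2: an unchanged subsystem.* Each $\beta_i$ contains a component node that is not a component of $M$. Otherwise the component of $M$ containing $K$ would separate $u$ from $v$ in $H$. By Step 1, all component nodes of $H_0$ outside $\beta_1\cup\beta_2$, including $K$, are components of $M$. Let $E^*$ be their union. Then $M|E^*=M'|E^*$ is a direct summand of $M$.

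Let $\Sigma^*$ be the system on $M|E^*$ whose classes are $X_1$, $X_2$ and the classes in the other branches at $K$. Their prescribed sums are their values on $F$.

Adjust $\ell$ as in Lemma 2.4 for $\Sigma'$; it remains a parity of $\Sigma$. By (1), each member of $S(\Sigma^*)$ restricts to a member of $S(\Sigma'_{K'})$ on every component $K'\subseteq E^*$. So the coefficients of $\ell$ on $E^*$ define a parity $\ell^*$ of $\Sigma^*$.

Again by (1), the members of $S_{ab}$ and $S_{ba}$ in $\Sigma'$ restrict to members of $S(\Sigma'_{K'})$ for all $K'\neq K$, and they shift one unit between $X_1$ and $X_2$. Since $\ell$ distinguishes $a$ and $b$, the parity $\ell^*$ distinguishes $X_1$ and $X_2$.

*Step 3: the contradiction.* The classes $u,v$ are connected in $H-K$. So $H$ has a cycle using one edge of $X_1$ and one of $X_2$, and $y(X_1)$ is nonconstant on $S$. Choose $y\in S$ for which it differs from its value on $F$. By Lemma 3.4 for $\Sigma^*$, the difference is $\pm1$.

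By Lemma 3.3, there is a base of $M|E^*$ with the same profile as $y|_{E^*}$, the same restriction to $X_1\cup X_2$, and the opposite value of $\ell^*$. Substituting it into $y$ gives a member of $S$ on which $\ell=1$, a contradiction. ∎

### 4.2 The Remaining Case

Let $W$ be a maximal set of mutually tied classes with $|W|\ge2$. By Lemmas 3.2 and 4.1, (5) holds for every pair of distinct $u,v\in W$ without restriction to a smaller box. Write $D_{uv}$ for the support of $d$. By Lemma 3.3, $D_{uv}$ avoids $E_u\cup E_v$. So $S_{uv}$ and $S_{vu}$ each have a single state, say $s$ and $t$, and these are complementary.

**Lemma 4.2** *Each class in $W$ has exactly two elements. Their component nodes lie in different connected components of $H-W$.*

*Proof.* By (F2), the restrictions to $E_u\cup E_v$ of the members of $\bigcup_k S_{k(\chi_u-\chi_v)}$ are the bases of a matroid. In this matroid, augment $s\cap E_v$ by two elements of $t\cap E_v$, and extend the result to a base using elements of $s$. We obtain a state of $S_{vu}$, which must be $t$. Hence $s$ and $t$ differ in exactly two elements of $E_u$, and $|E_u|=2$.

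If both elements were in one component of $M$, that component would separate $u$ from $v$. If their component nodes were distinct and connected in $H-W$, then $u$ would lie on a cycle with a class outside $W$. This contradicts the maximality of $W$. ∎

*Proof of Theorem 2.1.* Choose $u,v\in W$ with $D=D_{uv}$ as large as possible, and take $z,w,d$ as in (5). The box $\Xi=[z,w]$ fixes exactly the coordinates in $D$, and $z$ is its only member of $S_{uv}$. Lemma 3.1 gives $y,y'\in S\cap\Xi$ with $y+y'=z+w$. They differ everywhere outside $D$, in particular on $E_u$. We show that $y+d$ is a base.

For a connected component $Q$ of $H-W$, let $E(Q)$ be the union of its component nodes. Then $M$ is the direct sum of the matroids $M|E(Q)$. Fix $Q$. By Lemma 4.2, there is $Q'\ne Q$ such that $E(Q')$ contains an element of $E_u$.

Consider $M|E(Q')$ within $\Xi$, with the partition induced by the classes. Each class in $W$ contributes at most one element, and the profiles of $y$ and $y'$ differ only at these elements. They do differ at $u$. Apply the exchange in (F2), and keep $y$ and $y'$ unchanged outside $E(Q')$. We obtain distinct $a,b\in W$ and bases
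$$z_1\in S_{ab}\cap\Xi,\qquad w_1\in S_{ba}\cap\Xi,$$
where $z_1=y$ on $E(Q)$.

By (5), a member of $S_{ab}$ and a member of $S_{ba}$ agree either nowhere or exactly on $D_{ab}$. Since $z_1$ and $w_1$ agree on $D$, we have $D\subseteq D_{ab}$. Equality holds by the choice of $D$. The other member of $S_{ab}$ is therefore $z_1+d$. Its restriction to $E(Q)$ is that of $y+d$, which is thus a base of $M|E(Q)$.

As $Q$ was arbitrary, $y+d$ is a base of $M$. Since $\pi d=0$, it belongs to $S$. But (5) gives $\ell(y+d)\neq\ell(y)$, a contradiction. This proves Theorem 2.1. ∎

## References

[1] A. Abdi, G. Cornuéjols, S. Liu and O. Silina, Strongly connected orientations and integer lattices, in: Proc. IPCO 2025, 1–14; arXiv:2410.13665.

[2] R. A. Brualdi, Comments on bases in dependence structures, Bull. Austral. Math. Soc. 1 (1969) 161–167.

[3] J. Davies and C. McDiarmid, Disjoint common transversals and exchange structures, J. London Math. Soc. (2) 14 (1976) 55–62.

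[4] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications (Gordon and Breach, 1970) 69–87.

[5] S. Fujishige, Submodular Functions and Optimization, 2nd ed. (Elsevier, 2005).

[6] B. Guenin and S. Hwang, Dyadic packing of dijoins, SIAM J. Discrete Math. (2025).

[7] F. Hörsch, A. Imolay, R. Mizutani, T. Oki and T. Schwarcz, Problems on group-labeled matroid bases, in: Proc. ICALP 2024.

[8] R. Loewy, Principal minors and diagonal similarity of matrices, Linear Algebra Appl. 78 (1986) 23–64.

[9] L. Lovász, Matching structure and the matching lattice, J. Combin. Theory Ser. B 43 (1987) 187–222.

[10] K. Murota, Convexity and Steinitz's exchange property, Adv. Math. 124 (1996) 272–311.

[11] J. Rieder, The lattices of matroid bases and exact matroid bases, Arch. Math. 56 (1991) 616–623.

[12] A. Shioura, An algorithmic proof for the induction of M-convex functions through networks, Tokyo Institute of Technology (July 1996).
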